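# A representation theorem and a semimartingale criterion for the hazard rate of a filtered first passage time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hazard rate of the first passage time of a hidden diffusion that is observed continuously in independent noise. The diffusion has unit volatility and a drift of class $C_b^2$, which may depend on a hidden sub-system and, additively, on the observation. For a bounded sensor function that is Hölder continuous at the barrier, we show that at positive times the logarithm of the hazard rate is an Itô process plus an explicit stochastic convolution. If the sensor has a bounded Hölder continuous derivative, the kernel can be taken to be $\kappa\sqrt{8(t-s)/\pi}$, and the hazard rate is a semimartingale if and only if $\kappa$ vanishes identically. Without feedback from the observation, $\kappa$ is the slope of the sensor at the barrier. For such sensors, if $\kappa$ has no zeros, the law of the hazard rate is singular to the law of every continuous semimartingale. The credit spread curve at a fixed time then has no slope at zero maturity, and we find its law of the iterated logarithm.

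## 1. Introduction

In the model of Duffie and Lando [3], a firm defaults when its asset value reaches a barrier, and investors see this value only through noisy reports. The default time then has a hazard rate, as in a reduced-form model. Kusuoka [9] and Nakagawa [10] treated continuous observation. Nakashima [11] expressed the hazard rate and the filter of Nakagawa's model through derivatives of the heat kernel. Çetin [1] obtained a Volterra formula for the hazard rate of a one-dimensional diffusion. Krylov and Wang [8] derived filtering equations up to an exit time. Frey, Rösler and Lu [5] identified the hazard rate with a multiple of the normal derivative of the filtering density. When the two noises are correlated, the conditional law of the exit time can be singular (Krylov [7]). Here they are independent.

Given that the hazard rate exists, we ask what kind of process it is. Reduced-form models usually take it to be a semimartingale. In Nakashima's formula, however, the current time appears both as the upper limit of a stochastic integral and inside a singular kernel, so the formula is not a semimartingale decomposition. *Does such a decomposition exist?* We have not found this question in the literature. We show that the answer is in general negative, even for smooth coefficients, and we compute the obstruction.

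Fix $T>0$. Let $B$, $\hat B$ and $W$ be independent Brownian motions under $P$, with values in $\mathbf R$, $\mathbf R^d$ and $\mathbf R$. On $[0,T]$ we consider

$$
\begin{aligned}
dX_t&=dB_t+\{b_0(t,X_t,Z_t)+b_3(t,X_t,Y_t)\}dt, & X_0&=x_0>0,\\
dZ_t&=\sigma_1(t,X_t,Z_t)d\hat B_t+b_1(t,X_t,Z_t)dt, & Z_0&=z_0\in\mathbf R^{d'},\\
dY_t&=\sigma_2(t,Y_t)dW_t+b_2(t,X_{t\wedge\tau},Y_t)dt, & Y_0&=y_0\in\mathbf R,
\end{aligned}\tag{1.1}
$$

where $\tau=\inf\{t:X_t=0\}$. The system of [11] is the case $b_3=0$. The term $b_3$ allows feedback from the observation. We call $\beta=b_2/\sigma_2$ the *sensor*.

The following two conditions are assumed throughout.

**(A1)** The functions $\sigma_1,b_1,\sigma_2$ are bounded and Lipschitz, and $\inf\sigma_2>0$. The functions $b_0,b_3$ are of class $C^2$ and are bounded together with their first and second derivatives.

**(A2)** The sensor is bounded and Borel, and $|\beta(t,x,y)-\beta(t,0,y)|\le Cx^\delta$ for $x\ge0$, with some $\delta\in(0,1]$.

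Thus we require more smoothness of $b_0$ than [11] does. The matrix $\sigma_1$ may be degenerate. Some statements use a third condition, under which (A2) holds with $\delta=1$.

**(A3)** The derivative $\partial_x\beta$ exists and is bounded and continuous on $[0,T]\times[0,\infty)\times\mathbf R$.

We construct (1.1) by a change of measure. Let $\widetilde B,\hat B,\widetilde W$ be independent Brownian motions on a filtered space $(\Omega,\mathcal B,\{\mathcal B_t\},\widetilde P)$ satisfying the usual conditions. Put $X=x_0+\widetilde B$, let $Z$ solve its equation, and let $dY=\sigma_2(t,Y)d\widetilde W$. Write $b_s=b_0(s,X_s,Z_s)+b_3(s,X_s,Y_s)$ and define

$$
dP=\mathcal E\Big(\int b_s\,d\widetilde B_s+\int\beta(s,X_{s\wedge\tau},Y_s)\,d\widetilde W_s\Big)_T\,d\widetilde P,
$$

where $\mathcal E$ is the stochastic exponential. Let $\{\mathcal G_t\}$ be the augmented filtration of $Y$, which is also that of $\widetilde W$. Let $\mathcal F_t=\bigcap_{u>t}(\mathcal G_u\vee\sigma\{\tau\wedge u\})$ and $N_t=1_{\{\tau\le t\}}$. A *hazard rate* is a $\mathcal G_t$-adapted process $\lambda$ for which $N_t-\int_0^{t\wedge\tau}\lambda_sds$ is a $P$-$\mathcal F_t$-martingale.

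Define

$$
\begin{aligned}
\phi_s(x)&=\beta(s,x,Y_s)-\beta(s,0,Y_s)-\sigma_2(s,Y_s)\int_0^x\partial_yb_3(s,r,Y_s)\,dr,\\
k(s,\theta)&=\sqrt{\frac2\pi}\int_0^\infty\phi_s(r\sqrt\theta)\,r^2e^{-r^2/2}\,dr,\qquad\theta>0,\\
\nu_s&=\beta(s,0,Y_s)-\frac{E[1_{\{\tau>s\}}\beta(s,X_s,Y_s)\mid\mathcal G_s]}{P[\tau>s\mid\mathcal G_s]},
\end{aligned}\tag{1.2}
$$

and put $k(s,\theta)=0$ for $\theta\le0$. The kernel $k(s,\theta)$ is the mean of $\phi_s$ at time $\theta$ of a three-dimensional Bessel process started at $0$. Its definition does not involve $b_0$ or the sub-system $Z$.

**Theorem 1.1.** *There is a unique continuous hazard rate $\lambda$ on $(0,T]$. It is strictly positive, and*

$$
\log\lambda_t=\int_0^t\nu_s\,d\widetilde W_s+\int_0^tk(s,t-s)\,d\widetilde W_s+A_t,\tag{1.3}
$$

*where $A$ is $\mathcal G_t$-adapted and locally absolutely continuous on $(0,T]$.*

Under (A3), put

$$
\kappa(t,y)=\partial_x\beta(t,0,y)-\sigma_2(t,y)\,\partial_yb_3(t,0,y),\qquad\kappa_t=\kappa(t,Y_t).
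$$

Up to the factor $\sigma_2$, this is the curl of $(b_3,\,b_2/\sigma_2^2)$ on the barrier.

**Theorem 1.2.** *Assume (A3), and let $0<a<T$.*

(1) *There is a Borel set $\mathcal C\subset C([a,T])$, not depending on the model, with the following properties. Every continuous semimartingale on $[a,T]$, on any filtered probability space, has almost all its paths in $\mathcal C$. On the other hand,*

$$
\lambda|_{[a,T]}\notin\mathcal C\quad\text{a.s. on }\{\kappa_t\ne0\text{ for some }t\in[a,T]\}.
$$

(2) *Suppose also that $|\partial_x\beta(t,x,y)-\partial_x\beta(t,0,y)|\le Cx^{\delta'}$ for some $\delta'\in(0,1]$. Then*

$$
\log\lambda_t=\int_0^t\nu_s\,d\widetilde W_s+\sqrt{\frac8\pi}\int_0^t\sqrt{t-s}\;\kappa_s\,d\widetilde W_s+A'_t,\tag{1.4}
$$

*where $A'$ has the same properties as $A$. Moreover, the following are equivalent.*

- (i) *$\kappa=0$ on $[a,T]\times\mathbf R$.*
- (ii) *$\lambda$ is a semimartingale on $[a,T]$ for some filtration.*
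- (iii) *$1_{\{\tau>t\}}\lambda_t$ is a semimartingale on $[a,T]$ for some filtration.*

*When they hold, one can take $\{\mathcal G_t\}$ in (ii) and $\{\mathcal F_t\}$ in (iii).*

For example, let $X$ be a Brownian motion and $dY_t=dW_t+\tanh(X_{t\wedge\tau})dt$. Then $\kappa=1$, and the middle term of (1.4) is a Riemann–Liouville fractional Brownian motion of Hurst index $1$ under $\widetilde P$. By part (1), a single path of the hazard rate distinguishes this model from all models whose hazard rate is a continuous semimartingale.

For monotone sensors we determine the exact threshold.

**Theorem 1.3.** *Suppose that $b_3=0$ and that $\beta=\beta(x)$ is a monotone function of $x$ alone. Let $0<a<T$. Then $\lambda$ is a $\mathcal G_t$-semimartingale on $[a,T]$ if and only if*

$$
\int_0^1\frac{(\beta(x)-\beta(0))^2}{x^3}\,dx<\infty.\tag{1.5}
$$

If $\beta(x)=x^\gamma$ near $0$, with $\gamma>0$, the condition is $\gamma>1$. If $\beta(x)=x(\log(1/x))^{-\gamma}$ near $0$, it is $\gamma>1/2$. In particular, (A3) and $\kappa=0$ alone do not make $\lambda$ a $\mathcal G_t$-semimartingale.

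The coefficient $\kappa$ can also be seen in the term structure at a single time. Let

$$
\operatorname{sp}_t(\theta)=-\frac1\theta\log\frac{P[\tau>t+\theta\mid\mathcal G_t]}{P[\tau>t\mid\mathcal G_t]},
$$

in a version continuous in $\theta$. If $P$ is the pricing measure and interest rates are deterministic, this is the pre-default credit spread of a zero-recovery bond with time to maturity $\theta$.

**Theorem 1.4.** *Assume (A3), and fix $t\in(0,T)$. Almost surely, for both signs,*

$$
\limsup_{\theta\downarrow0}\ \frac{\pm(\operatorname{sp}_t(\theta)-\lambda_t)}{\theta\sqrt{\log(1/\theta)\,\log\log\log(1/\theta)}}=\frac{\lambda_t|\kappa_t|}{\sqrt\pi}.
$$

So on $\{\kappa_t\neq0\}$ the spread curve has no slope at zero maturity, and it crosses its limit $\lambda_t$ infinitely often.

Several ingredients come from earlier work. Testing the filter against derivatives of the heat kernel is the method of [11], and of [1] in a related form. The normalization $\beta(t,0,y)=0$ appears in [1, 5]. The Gaussian step in Theorem 1.3 is a version of Knight's criterion for moving averages [6]. The test in Section 4 rests on the elementary half of the Bichteler–Dellacherie theorem [12].

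It is known that high boundary regularity for stochastic parabolic equations requires compatibility conditions (Flandoli [4]). Du [2] proves $C^{2+\alpha}$ estimates up to the boundary for $\alpha<1$. Formally, a drift for $\lambda$ would involve the third normal derivative of the filtering density, which those estimates do not reach. Our proofs use no regularity theory for such equations.

## 2. Evaluation of the filter near the barrier

We first remove the value of the sensor at the barrier. Put

$$
\beta^0_s=\beta(s,0,Y_s),\qquad\alpha_s=\beta(s,X_{s\wedge\tau},Y_s)-\beta_s^0,\qquad U_t=\widetilde W_t-\int_0^t\beta_s^0ds,
$$

and $dQ=\mathcal E(\int\beta^0d\widetilde W)_T\,d\widetilde P$. Under $Q$, the processes $\widetilde B,\hat B,U$ are independent $\mathcal B_t$-Brownian motions. The density is $\mathcal G_T$-measurable, so $X$ remains independent of $\mathcal G_T$. We have $dP=\varrho_TdQ$ with

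$$
\varrho=\mathcal E\Big(\int b\,d\widetilde B+\int\alpha\,dU\Big).
$$

Every variable in $L^2(\mathcal G_T,Q)$ is a constant plus the $U$-integral of a $\mathcal G_t$-predictable process. Testing against these variables gives the usual projection rules. For integrable $\mathcal B_s$-measurable $\xi$, we have $E^Q[\xi|\mathcal G_T]=E^Q[\xi|\mathcal G_s]$. For square integrable integrands, conditioning on $\mathcal G_T$ annihilates integrals with respect to $\widetilde B$ and $\hat B$, and turns $\int f\,dU$ into $\int E^Q[f_s|\mathcal G_s]dU_s$. We always use jointly measurable, predictable versions of integrands.

From now on, $p\ge2$ and $a\in(0,T)$ are arbitrary, and $\|\cdot\|_p$ is the norm of $L^p(Q)$. Constants $C$ may depend on $p$, $a$, the model and fixed exponents. We write $\mathcal O(\varepsilon)$ for a random variable whose norm is at most $C\varepsilon$ for every $p$. We use repeatedly the following consequence of the Burkholder and Minkowski inequalities:

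$$
\Big\|\int f_s\,dU_s\Big\|_p\le C\Big(\int\|f_s\|_p^2\,ds\Big)^{1/2}.\tag{2.1}
$$

The unnormalized filter is

$$
\pi_s(\xi)=E^Q[1_{\{\tau>s\}}\varrho_s\xi\mid\mathcal G_s].
$$

For a process $F$ and a function $f$, we abbreviate $\pi_s(F_sf(X_s))$ to $\pi_s(Ff)$.

Let $g(\theta,x)=(2\pi\theta)^{-1/2}e^{-x^2/2\theta}$, and put

$$
h_\theta(x)=-\partial_xg(\theta,x),\qquad g_0(\theta,x,y)=g(\theta,x-y)-g(\theta,x+y).
$$

For functions on $(0,\infty)$ and $\gamma\ge0$, let

$$
K_\theta f(x)=\int_0^\infty g_0(\theta,x,y)f(y)dy,\qquad m(f)=2\int_0^\infty xf(x)dx,\qquad[f]_\gamma=\int_0^\infty x^{1+\gamma}|f(x)|dx.
$$

We have $K_rh_\theta=h_{r+\theta}$. Direct computation and scaling give

$$
m(h_\theta)=1,\qquad[\partial_\theta^i\partial_x^jh_\theta]_\gamma=C\theta^{(\gamma-j)/2-i}.\tag{2.2}
$$

**Lemma 2.1.** *For $j=0,1$ and $\theta,y>0$,*

$$
[\partial_x^jg_0(\theta,\cdot,y)]_0\le Cy\,\theta^{-j/2},\qquad
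[\partial_x^j(g_0(\theta,\cdot,y)-2yh_\theta)]_0\le Cy\,\theta^{-j/2}\min(1,y^2/\theta).
$$

*Proof.* By scaling we may take $\theta=1$. For $y\ge1$, each Gaussian term contributes at most $C(1+y)$, and both bounds follow. For $y\le1$, we apply Taylor's formula to $g_0(1,x,y)=\int_{-y}^yh_1(x+v)dv$. The linear term integrates to zero, so

$$
|\partial_x^j(g_0(1,x,y)-2yh_1(x))|\le Cy^3\sup_{|v|\le1}|h_1^{(j+2)}(x+v)|.
$$

This gives the second bound, and the first follows from it. ∎

**Proposition 2.2.** *Let $q\ge1$ or $q<0$, and let $f\ge0$ satisfy $0<[f]_0<\infty$. For $0<t\le T$,*

$$
E^Q[\pi_t(f)^q]\le C_q\,t^{-1/2}[f]_0\,(K_tf(x_0))^{q-1}.\tag{2.3}
$$

*In particular,*

$$
\|\pi_t(f)\|_p\le C[f]_0,\qquad a\le t\le T.\tag{2.4}
$$

*Proof.* We have $g_0(t,x_0,y)\le Ct^{-1/2}y$. This is clear for $y\ge x_0/2$. For smaller $y$ it follows from $g_0(t,x_0,y)\le2y\sup_{x\ge x_0/2}h_t(x)$. Hence $K_tf(x_0)\le Ct^{-1/2}[f]_0$, and (2.3) implies (2.4).

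Let $\varrho^{(q)}=\mathcal E(q\int b\,d\widetilde B+q\int\alpha\,dU)$. Since $b$ and $\alpha$ are bounded, $\varrho^q\le C\varrho^{(q)}$. Put $\mu_t(f)=E^Q[1_{\{\tau>t\}}\varrho_t^{(q)}f(X_t)]$. For $f\in C_c^\infty(0,\infty)$, Itô's formula gives

$$
\mu_t(f)=K_tf(x_0)+q\int_0^tE^Q\big[1_{\{\tau>s\}}\varrho_s^{(q)}b_s\,\partial_xK_{t-s}f(X_s)\big]ds.
$$

Let $K'_\theta$ be the operator with kernel $|\partial_xg_0(\theta,x,y)|$. Its norm is at most $C\theta^{-1/2}$, both for the supremum norm and, by Lemma 2.1, for $[\cdot]_0$. The identity therefore extends to bounded Borel $f$ by the monotone class theorem. For bounded $f\ge0$, with $\ell(t)=t^{-1/2}$, we obtain

$$
\mu_t(f)\le C\ell(t)[f]_0+C\int_0^t\mu_s(K'_{t-s}f)\,ds.
$$

Iterating, and using $\mu_s(1)\le1$, gives

$$
\mu_t(f)\le[f]_0\sum_{j=1}^nC^j\ell^{*j}(t)+C^n\|f\|_\infty\int_0^t\ell^{*n}(s)ds.
$$

Here $\ell^{*j}(t)=\pi^{j/2}t^{j/2-1}/\Gamma(j/2)$. Letting $n\to\infty$ yields $\mu_t(f)\le Ct^{-1/2}[f]_0$. Monotone convergence removes the boundedness of $f$.

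By independence, $E^Q[1_{\{\tau>t\}}f(X_t)|\mathcal G_t]=K_tf(x_0)$. Jensen's inequality now gives

$$
\pi_t(f)^q\le(K_tf(x_0))^{q-1}E^Q[1_{\{\tau>t\}}\varrho_t^qf(X_t)\mid\mathcal G_t],\tag{2.5}
$$

and (2.3) follows. ∎

Let $\Sigma$ be the class of continuous adapted processes $F$ that satisfy, up to time $\tau$,

$$
d(\varrho F)=\varrho\,(D_0F\,dU+D_1F\,d\widetilde B+D_2F\cdot d\hat B+LF\,dt),
$$

where $F$ and the four progressively measurable coefficients are bounded. Let $|F|_\Sigma$ be their least common bound. For $F=1$ the coefficients are $\alpha,b,0,0$.

Let $u_s(x)$ be smooth and bounded with bounded derivatives on $[a,r]\times[0,\infty)$, and suppose that $u_s(0)=0$. The process $\varrho_sF_su_s(X_s)$ stopped at $\tau$ equals $1_{\{\tau>s\}}\varrho_sF_su_s(X_s)$. Itô's formula and the projection rules give

$$
\begin{aligned}
\pi_r(Fu_r)=\pi_a(Fu_a)&+\int_a^r\pi_s\big(F(\partial_s+\tfrac12\partial_x^2)u_s+LF\,u_s+D_1F\,\partial_xu_s\big)ds\\
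&+\int_a^r\pi_s(D_0F\,u_s)\,dU_s.
\end{aligned}\tag{2.6}
$$

Up to sign and the choice of reference measure, $\pi_s(Fh_{t-s})$ is the kernel $I^{(1)}(t,s;F)$ of [11]. Its limit on the diagonal describes the filter near the barrier.

**Proposition 2.3.** *Let $F\in\Sigma$.*

(1) *For $0<t\le T$, the limit $\Lambda_t(F)=\lim_{r\uparrow t}\pi_r(Fh_{t-r})$ exists in $L^p(Q)$. For $a<t$,*

$$
\Lambda_t(F)=\pi_a(Fh_{t-a})+\int_a^t\pi_s(LF\,h_{t-s}+D_1F\,\partial_xh_{t-s})ds+\int_a^t\pi_s(D_0F\,h_{t-s})dU_s.\tag{2.7}
$$

(2) *Let $0<\gamma<1$ and $a\le t\le T$. Let $f(\omega,x)$ be measurable for the product of $\mathcal G_t$ and the Borel $\sigma$-field. Suppose that $|f|\le\bar f$, where $\bar f$ is deterministic and $[\bar f]_0+[\bar f]_\gamma<\infty$. Then*

$$
\|\pi_t(Ff)-m(f)\Lambda_t(F)\|_p\le C|F|_\Sigma[\bar f]_\gamma.\tag{2.8}
$$

*Proof.* (1) Take $u_s=h_{t-s}$ in (2.6). By (2.2) and (2.4), the integrand of the time integral is $\mathcal O((t-s)^{-1/2})$, and that of the stochastic integral is $\mathcal O(1)$. So we may let $r\uparrow t$. The convergence is locally uniform in $t$, which also provides a predictable version.

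(2) First let $f\in C_c^\infty(0,\infty)$ be deterministic. Write (2.6) with $u_s=K_{t-s}f$ on $[a/2,t]$, and subtract $m(f)$ times (2.7), also started at $a/2$. The result is the right side of (2.7) with $h_\theta$ replaced by $e_\theta=K_\theta f-m(f)h_\theta$. Lemma 2.1 gives

$$
[\partial_x^je_\theta]_0\le C\theta^{-(j+\gamma)/2}[f]_\gamma,\qquad j=0,1.
$$

By (2.1) and (2.4), the left side of (2.8) is at most

$$
C|F|_\Sigma[f]_\gamma\Big\{1+\int_0^T\theta^{-(1+\gamma)/2}d\theta+\Big(\int_0^T\theta^{-\gamma}d\theta\Big)^{1/2}\Big\}.
$$

Both integrals are finite. By density, (2.8) holds for all deterministic $f$ with $[f]_0+[f]_\gamma<\infty$.

For random $f$, condition first on $\mathcal G_t\vee\sigma\{X_t\}$. Since $X_t$ is independent of $\mathcal G_t$, this gives a jointly measurable density $p_t^F$ such that $\pi_t(Ff)=\int_0^\infty f(x)p_t^F(x)dx$. Apply the deterministic case to $\varepsilon^{-1}1_{[x,x+\varepsilon]}$. Lebesgue's differentiation theorem and Fatou's lemma give

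$$
\|p_t^F(x)-2x\Lambda_t(F)\|_p\le C|F|_\Sigma\,x^{1+\gamma}\quad\text{for a.e. }x.
$$

Minkowski's inequality completes the proof. ∎

Put $\Lambda_t=\Lambda_t(1)$, $S_t=\pi_t(1)$ and $\lambda_t=\Lambda_t/S_t$.

**Proposition 2.4.** (1) *The variables $\Lambda_t$ and $S_t$ are positive, and $\Lambda_t^{\pm1},S_t^{\pm1}$ are $\mathcal O(1)$ uniformly on $[a,T]$.*

(2) *The process $\lambda$ is a hazard rate, and*

$$
-\log S_t=\int_0^t\nu_s\,dU_s+\int_0^t(\lambda_s+\tfrac12\nu_s^2)\,ds,\tag{2.9}
$$

$$
\frac{P[t<\tau\le t+\theta\mid\mathcal G_t]}{P[\tau>t\mid\mathcal G_t]}=\frac1{S_t}\int_0^\theta E^Q[\Lambda_{t+u}\mid\mathcal G_t]\,du.\tag{2.10}
$$

*Proof.* (1) Apply (2.3) at time $r$ to $f=h_{t-r}$. We have $[f]_0=1/2$ and $K_rf(x_0)=h_t(x_0)$, which is bounded above and below for $t\in[a,T]$. Fatou's lemma gives the assertion for $\Lambda$. For $S$, use (2.5) with $f=1$.

(2) Take $F=1$ and $u(x)=2\int_0^xg(\varepsilon,y)dy$ in (2.6). The integrand of the time integral is $\pi_s(-h_\varepsilon+2b\,g(\varepsilon,\cdot))$. As $\varepsilon\downarrow0$, it tends to $-\Lambda_s$ in $L^p$, uniformly on $[a,T]$. This follows from (2.8), (2.4) and $[g(\varepsilon,\cdot)]_0=C\sqrt\varepsilon$. Also $u\uparrow1$ on $(0,\infty)$. Letting $\varepsilon\downarrow0$ and then $a\downarrow0$, we obtain

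$$
S_t=1-\int_0^t\Lambda_s\,ds+\int_0^t\pi_s(\alpha_s)\,dU_s.
$$

Thus $S$ is a continuous nonnegative supermartingale with $S_T>0$, so it never vanishes. Bayes' formula gives $\pi_s(\alpha_s)=-\nu_sS_s$, and Itô's formula gives (2.9).

By Bayes' formula again, the left side of (2.10) is $E^Q[S_t-S_{t+\theta}|\mathcal G_t]/S_t$. This proves (2.10).

Finally, for $\xi\ge0$ we have the standard identity

$$
E[\xi1_{\{\tau>t\}}|\mathcal F_t]=1_{\{\tau>t\}}S_t^{-1}E^Q[\varrho_T\xi1_{\{\tau>t\}}|\mathcal G_t].
$$

Apply it to $N_{t+\theta}-N_t$ and to $\int_t^{t+\theta}1_{\{\tau>s\}}\lambda_sds$. In both cases the result is $1_{\{\tau>t\}}$ times (2.10). Hence $\lambda$ is a hazard rate. ∎

## 3. Representation of the hazard rate

In this section we prove Theorem 1.1. A change of variables in (1.2) shows that $k(s,\theta)=m(\phi_sh_\theta)$. Since $|\phi_s(x)|\le C(x^\delta+x)$, (2.2) gives

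$$
|\partial_\theta^ik(s,\theta)|\le C\theta^{\delta/2-i},\qquad i=0,1,2,\quad0<\theta\le T.\tag{3.1}
$$

The most singular term in (2.7) is the one containing $\partial_xh$. We remove it near the barrier by the classical exponential transformation of the drift.

**Proposition 3.1.** *There is $G\in\Sigma$ with $\Lambda_t(G)=\Lambda_t$ such that the kernels*

$$
H(s,\theta)=\pi_s(LG\,h_\theta+D_1G\,\partial_xh_\theta),\qquad R(s,\theta)=\pi_s(D_0G\,h_\theta)-\Lambda_sk(s,\theta)
$$

*satisfy, for $a\le s\le T$, $0<\theta\le T$ and $i=0,1$,*

$$
\|H\|_p\le C,\qquad\|\partial_\theta H\|_p\le C\theta^{-7/8},\qquad\|\partial_\theta^iR\|_p\le C\theta^{1/2+\delta/4-i}.\tag{3.2}
$$

*Proof.* Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Write $b(t,x,z,y)=b_0(t,x,z)+b_3(t,x,y)$, and put

$$
\Psi(t,x,z,y)=\int_0^x\chi(r)b(t,r,z,y)dr,\qquad G_t=e^{-\Psi(t,X_{t\wedge\tau},Z_t,Y_t)}.
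$$

By (A1), $G\in\Sigma$. Before $\tau$ we have $|G-1|\le CX$. Since $[h_\theta]_1\to0$ as $\theta\downarrow0$, it follows that $\Lambda_t(G)=\Lambda_t$.

Itô's formula gives

$$
D_1G=Gb(1-\chi(X)),\qquad D_0G=G(\alpha-\sigma_2\partial_y\Psi),\qquad LG=(\partial_t+\mathcal A)e^{-\Psi},
$$

where $\mathcal A$ is the generator of (1.1) before $\tau$. The noises are independent, so $\mathcal A$ contains no mixed derivative involving $x$. The first and second derivatives of $\Psi$ in $(t,z,y)$ are bounded by $Cx$. The remaining part of $LG$ is

$$
e^{-\Psi}\big(\tfrac12(\partial_x\Psi)^2-\tfrac12\partial_x^2\Psi-b\,\partial_x\Psi\big).
$$

It is Lipschitz in $x$, and its value at $x=0$ is the bounded Lipschitz function

$$
v(t,z,y)=-\tfrac12(b^2+\partial_xb)(t,0,z,y).
$$

Therefore, for $s<\tau$,

$$
|LG-v(s,Z_s,Y_s)|\le CX_s,\qquad|D_1G|+|D_0G-G\phi_s(X_s)|\le CX_s^2.\tag{3.3}
$$

By (2.2), (2.4) and (3.3), we have $\|H\|_p\le C$ and

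$$
\|\partial_\theta H\|_p\le\|\pi_s(v(s,Z_s,Y_s)\,\partial_\theta h_\theta)\|_p+C\theta^{-1/2}.
$$

Mollify $v$ at scale $\eta\le T^{1/8}$. This gives $v_\eta$ with $|v-v_\eta|\le C\eta$ and $|v_\eta(\cdot,Z,Y)|_\Sigma\le C/\eta$. By (2.2), $m(\partial_\theta h_\theta)=0$. We apply (2.4) to $v-v_\eta$, and (2.8) with $\gamma=1/2$ to $v_\eta$. The result is

$$
\|\pi_s(v(s,Z_s,Y_s)\,\partial_\theta h_\theta)\|_p\le C\eta\,\theta^{-1}+C\eta^{-1}\theta^{-3/4}.
$$

The choice $\eta=\theta^{1/8}$ proves the bound on $\partial_\theta H$.

For $R$, use (3.3), and then (2.8) with $F=G$, $f=\phi_s\partial_\theta^ih_\theta$ and $\gamma=1-\delta/2$. We obtain

$$
\|\partial_\theta^iR\|_p\le C\big([\partial_\theta^ih_\theta]_2+[\partial_\theta^ih_\theta]_{\gamma+\delta}+[\partial_\theta^ih_\theta]_{\gamma+1}\big)\le C\theta^{1/2+\delta/4-i}.\qquad∎
$$

Put

$$
J_t=\int_0^tk(s,t-s)\,dU_s,\qquad M_t=\int_0^t\nu_s\,dU_s.
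$$

Since $\beta$ is bounded, (A2) remains true when $\delta$ is decreased. So the condition $\delta<1$ below is no restriction.

**Proposition 3.2.** *Let $\delta<1$ and $a\le r<t=r+\varepsilon\le T$. Then*

$$
\|J_t-J_r\|_p+\|\Lambda_t-\Lambda_r\|_p\le C\varepsilon^{(1+\delta)/2},\tag{3.4}
$$

$$
\Lambda_t-\Lambda_r=\Lambda_r(J_t-J_r)+\mathcal O(\varepsilon).\tag{3.5}
$$

*Proof.* Equation (2.7) for $G$, started at $a/2$, reads

$$
\Lambda_t=\pi_{a/2}(Gh_{t-a/2})+\int_{a/2}^tH(s,t-s)ds+\int_{a/2}^tR(s,t-s)dU_s+\int_{a/2}^t\Lambda_sk(s,t-s)dU_s.
$$

We take the increment from $r$ to $t$. The first term contributes $\mathcal O(\varepsilon)$, by (2.2) and (2.4). So does the second, by (3.2), because $\theta^{-7/8}$ is integrable. By (2.1) and (3.2), the squared norm of the increment of the third term is at most

$$
C\int_0^\varepsilon\theta^{1+\delta/2}d\theta+C\varepsilon^2\int_0^T\theta^{-1+\delta/2}d\theta\le C\varepsilon^2.\tag{3.6}
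$$

With $\Delta(s)=k(s,t-s)-k(s,r-s)$, we therefore have

$$
\Lambda_t-\Lambda_r=\int_{a/2}^t\Lambda_s\Delta(s)\,dU_s+\mathcal O(\varepsilon).\tag{3.7}
$$

Let $\ell_j=2^j\varepsilon$. Put $I_0=(r-\varepsilon,t]$ and $I_j=(r-\ell_j,r-\ell_{j-1}]$ for $j\ge1$. By (3.1), $|\Delta|\le C\varepsilon\ell_j^{\delta/2-1}$ on $I_j\cap[0,T]$. Hence the part of $\int_0^t\Delta\,dU$, or of the integral in (3.7), that comes from $I_j$ is $\mathcal O(\varepsilon\ell_j^{(\delta-1)/2})$. Summation gives (3.4). Since $a$ is arbitrary, (3.4) also holds on $[a/2,T]$.

Now intersect each $I_j$ with $(a/2,t]$, discard the empty intervals, and let $s_j$ be the left endpoint of $I_j$. Then

$$
\int_{I_j}\Lambda_s\Delta\,dU-\Lambda_r\int_{I_j}\Delta\,dU=\int_{I_j}(\Lambda_s-\Lambda_{s_j})\Delta\,dU+(\Lambda_{s_j}-\Lambda_r)\int_{I_j}\Delta\,dU.
$$

By (3.4), (2.1) and Hölder's inequality, the right side is $\mathcal O(\varepsilon\ell_j^\delta)$. Only indices with $\ell_j\le2T$ occur, so the sum is $\mathcal O(\varepsilon)$. Also $\Lambda_r\int_0^{a/2}\Delta\,dU=\mathcal O(\varepsilon)$. Together with (3.7), this proves (3.5). ∎

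*Proof of Theorem 1.1.* For $x,y>0$,

$$
\Big|\log x-\log y-\frac{x-y}y\Big|\le\frac{(x-y)^2}{2\min(x,y)^2}.
$$

Propositions 2.4 (1) and 3.2 thus give $\log\Lambda_t-\log\Lambda_r=J_t-J_r+\mathcal O(t-r)$. Adding (2.9), we get

$$
\log\lambda=M+J+A^0,\qquad A^0_t-A^0_r=\mathcal O(t-r)\quad\text{on }[a,T].\tag{3.8}
$$

A Lipschitz curve in $L^2(Q)$ is the Bochner integral of its derivative. Hence $A^0$ has a version that is locally absolutely continuous on $(0,T]$. By (3.4) and Kolmogorov's criterion, $J$ has a version that is locally Hölder continuous of some order greater than $1/2$. So $\lambda$ has a continuous, strictly positive version.

Replacing $U$ by $\widetilde W$ changes $M+J$ by $\int_0^t(\nu_s+k(s,t-s))\beta_s^0ds$. This process is Lipschitz, because $k(s,0+)=0$ and $|\partial_\theta k|\le C\theta^{\delta/2-1}$. This proves (1.3).

Two continuous hazard rates agree before $\tau$, by uniqueness of the compensator. They are $\mathcal G_t$-adapted and $P[\tau>t|\mathcal G_t]>0$, so they are indistinguishable. ∎

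## 4. Singular probability measures

We now prove Theorems 1.2 and 1.3. The measures $P$ and $Q$ are equivalent, so they have the same null sets and the same semimartingales.

Under (A3), the bounds (3.1) hold with $\delta=1$. Differentiating (1.2) gives

$$
\sqrt\theta\,\partial_\theta k(s,\theta)=\frac1{\sqrt{2\pi}}\int_0^\infty\phi_s'(r\sqrt\theta)\,r^3e^{-r^2/2}dr\ \longrightarrow\ \sqrt{\frac2\pi}\,\kappa_s\qquad(\theta\downarrow0).\tag{4.1}
$$

Along each path of $Y$, the convergence is uniform in $s$.

Our test correlates the next increment of a path with its past increments over many scales. For $n\ge1$, put

$$
\eta=e^{-n^4},\qquad\varepsilon=\eta^2,\qquad t_i=i\varepsilon,
$$

so that $\log(\eta/\varepsilon)=n^4$. Let $c_n(x)=\max(-1/n,\min(x,1/n))$. For $w,w'\in C([a,T])$, a compact interval $I\subset(a,T)$ and $n$ large, define

$$
\xi_i(w)=\frac1{n^4}\int_\varepsilon^\eta\frac{w_{t_i}-w_{t_i-\theta}}{\theta^{3/2}}\,d\theta,\qquad
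V_I^n(w,w')=\sum_{t_i\in I}c_n(\xi_i(w))\,(w'_{t_{i+1}}-w'_{t_i}).
$$

**Lemma 4.1.** *On any filtered probability space, let $w$ be continuous and adapted, and let $w'$ be a continuous semimartingale.*

(1) *$V_I^n(w,w')\to0$ almost surely.*

(2) *Almost surely, if $w'$ is Hölder continuous of order greater than $1/2$ on $I$, then it has finite variation on $I$.*

*Proof.* (1) The sum is the $w'$-integral of a predictable process bounded by $1/n$. The contribution of the finite variation part tends to zero pathwise. After localization, the contribution of the martingale part has second moment at most $C/n^2$, which is summable.

(2) On the event in question the quadratic variation over $I$ vanishes, so the martingale part is constant on $I$. ∎

**Proposition 4.2.** *Assume (A3). Let $w=\int_0^\cdot\psi\,dU+w^0$, where $\psi$ is bounded and $\mathcal G_t$-predictable, and $w^0$ is continuous with $w^0_t-w^0_r=\mathcal O(|t-r|^{3/4})$ on $[a,T]$. Then*

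$$
V_I^n(w,J)\longrightarrow\sqrt{\frac8\pi}\int_I\psi_s\kappa_s\,ds\quad\text{in }L^1(Q).
$$

*Proof.* Put $\Delta_i(s)=k(s,t_{i+1}-s)-k(s,t_i-s)$. By (3.1) and (2.1),

$$
|\Delta_i(s)|\le C\varepsilon\,((t_i-s)\vee\varepsilon)^{-1/2},\qquad J_{t_{i+1}}-J_{t_i}=\int_0^{t_{i+1}}\Delta_i\,dU=\mathcal O(\varepsilon n^2).\tag{4.2}
$$

For $0\le u\le\eta$, let $q_n(u)=2((u\vee\varepsilon)^{-1/2}-\eta^{-1/2})$. The stochastic Fubini theorem gives $\xi_i(w)=\zeta_i+\mathcal O(\eta^{1/4})$, where

$$
\zeta_i=\frac1{n^4}\int_{t_i-\eta}^{t_i}\psi_s\,q_n(t_i-s)\,dU_s=\mathcal O(n^{-2}).
$$

Since $|c_n(x)-x|\le n^2|x|^3$, we have $c_n(\xi_i(w))=\zeta_i+\mathcal O(n^{-4})$. The sum has at most $C/\varepsilon$ terms, so

$$
V_I^n(w,J)=\sum_{t_i\in I}\zeta_i\,(J_{t_{i+1}}-J_{t_i})+\mathcal O(n^{-2}).
$$

Define $m_i$ by

$$
\zeta_i\,(J_{t_{i+1}}-J_{t_i})=m_i+\frac1{n^4}\int_{t_i-\eta}^{t_i}\psi_s\,q_n(t_i-s)\Delta_i(s)\,ds.
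$$

Thus $m_i$ is the terminal value of a product of two martingales minus their bracket, and one of the two martingales vanishes up to time $t_i-\eta$. Hence $E^Q[m_i|\mathcal G_{t_i-\eta}]=0$. Moreover, $m_i$ is $\mathcal G_{t_{i+1}}$-measurable and $m_i=\mathcal O(\varepsilon)$. It follows that $m_i$ and $m_j$ are orthogonal when $|t_i-t_j|\ge\eta+\varepsilon$, and therefore $\|\sum m_i\|_2^2\le C\eta$.

The brackets add up to $\int_0^T\psi_s\,r_n(s)ds$, where

$$
r_n(s)=\frac1{n^4}\sum_{t_i\in I\cap(s,s+\eta)}q_n(t_i-s)\Delta_i(s).
$$

By (4.2), $|r_n|\le C$. If $s\notin I$, then $r_n(s)=0$ for large $n$.

Let $s$ be an interior point of $I$, and let $t_i$ be the $j$-th grid point in $(s,s+\eta)$. By (4.1), pathwise and uniformly in $j$,

$$
\Delta_i(s)=\sqrt{\frac\varepsilon j}\Big(\sqrt{\frac2\pi}\,\kappa_s+o(1)+O(1/j)\Big),\qquad q_n(t_i-s)=\frac{2+O(1/j)}{\sqrt{j\varepsilon}}-\frac2{\sqrt\eta}.
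$$

The terms $O(1/j)$ and $2/\sqrt\eta$ make a bounded contribution to the sum. Since $\sum_{j\le\eta/\varepsilon}1/j=n^4+O(1)$, we get $r_n(s)\to\sqrt{8/\pi}\,\kappa_s$. Dominated convergence finishes the proof. ∎

*Proof of Theorem 1.2.* (1) Let $\mathcal C_0$ be the set of $w\in C([a,T])$ with the following two properties for every compact interval $I\subset(a,T)$ with rational endpoints.

- (a) $V_I^n(w,w)\to0$.
- (b) If $w$ is $2/3$-Hölder continuous on $I$, then $w$ has finite variation on $I$.

Let $\mathcal C$ consist of the paths with $\min w\le0$ and the positive paths with $\log w\in\mathcal C_0$. Both sets are Borel. If $w$ is a continuous semimartingale, then so is $\log(w\vee j^{-1})$ for each $j\ge1$. Lemma 4.1 shows that $w\in\mathcal C$ almost surely.

By (3.4) with $\delta=1/2$ and by (3.8), the increments of $J+A^0$ are $\mathcal O(|t-r|^{3/4})$. In particular, $J+A^0$ has $2/3$-Hölder paths on $[a,T]$. Apply Proposition 4.2 with $w=\log\lambda$ and $\psi=\nu$, and Lemma 4.1 with $w'=M+A^0$. We obtain

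$$
V_I^n(\log\lambda,\log\lambda)\longrightarrow\sqrt{\frac8\pi}\int_I\nu_s\kappa_s\,ds\quad\text{in probability}.\tag{4.3}
$$

Next apply Proposition 4.2 with $w=U$. Since $|V_I^n(U,J)|$ is at most $1/n$ times the sum of the variation of $J$ on $I$ and $2\sup_{[a,T]}|J|$, it follows that

$$
J\text{ has infinite variation on }I\quad\text{a.s. on }\Big\{\int_I\kappa_sds\ne0\Big\}.\tag{4.4}
$$

Discard a null set for each rational interval. Suppose that $\log\lambda\in\mathcal C_0$ and that $\kappa_t\neq0$ for some $t\in[a,T]$. By (a) and (4.3), $\nu\kappa=0$ almost everywhere on $[a,T]$. By continuity, there is a rational interval $I$ on which $\kappa_s$ has no zero. Then $\nu=0$ almost everywhere on $I$, so $M$ is constant on $I$. Thus $\log\lambda$ is $2/3$-Hölder on $I$. By (b), it has finite variation there, and so does $J$. This contradicts (4.4).

(2) We now have $|\phi_s(x)-\kappa_sx|\le C(x^{1+\delta'}+x^2)$, and $m(xh_\theta)=\sqrt{8\theta/\pi}$. By (2.2), the kernel $k(s,\theta)-\kappa_s\sqrt{8\theta/\pi}$ satisfies the bounds on $R$ in (3.2), with $\delta'$ in place of $\delta$. As in (3.6), its stochastic convolution has increments $\mathcal O(t-r)$, and so it is absolutely continuous. Passing from $U$ to $\widetilde W$ as before gives (1.4).

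Suppose that (i) holds. For $t\ge a$, the middle term of (1.4) is a multiple of $\int_0^a\sqrt{t-s}\,\kappa_sd\widetilde W_s$. It is absolutely continuous on $[a,T]$ by the stochastic Fubini theorem, because $\int_a^T\int_0^a(t-s)^{-1}ds\,dt<\infty$. Hence $\lambda$ and $(1-N)\lambda$ are $\mathcal B_t$-semimartingales on $[a,T]$. A semimartingale remains one in any smaller filtration to which it is adapted [12, Ch. II]. This gives (ii), (iii) and the last assertion.

Suppose that (ii) holds. Then $\lambda\in\mathcal C$ almost surely. By (1), $\kappa(t,Y_t)=0$ on $[a,T]$ almost surely. The diffusion $Y$ is uniformly elliptic, so $Y_t$ has full support. Continuity of $\kappa$ gives (i).

Suppose that (iii) holds. An absolutely continuous change of measure preserves semimartingales [12, Ch. II]. So $(1-N)\lambda$ is a semimartingale under $Q'=Q[\,\cdot\mid\tau>T]$, and under $Q'$ it equals $\lambda$. Thus $Q'[\lambda\in\mathcal C]=1$. By independence, $Q'=Q$ on $\mathcal G_T$. Hence $\lambda\in\mathcal C$ almost surely, and (i) follows as before. ∎

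*Proof of Theorem 1.3.* Here $\phi=\beta-\beta(0)$, and $k(s,\theta)=k(\theta)$ is deterministic. Thus $J$ is a centered Gaussian process under $Q$. By (3.8), $\lambda$ is a $\mathcal G_t$-semimartingale on $[a,T]$ if and only if $J$ is. The paths of $J$ are Hölder continuous of order greater than $1/2$, so this holds if and only if $J$ has finite variation on $[a,T]$.

Suppose that (1.5) holds. Differentiating $k(\theta)=m(\phi h_\theta)$ gives

$$
k'(\theta)=\theta^{-1}\int_0^\infty\phi(r\sqrt\theta)f(r)dr,\qquad f(r)=2r\,\partial_\theta h_\theta(r)|_{\theta=1}.
$$

Since $\phi$ is bounded, Minkowski's inequality yields

$$
\|k'\|_{L^2(0,\infty)}\le\sqrt2\int_0^\infty r|f(r)|dr\,\Big(\int_0^\infty\frac{\phi(x)^2}{x^3}dx\Big)^{1/2}<\infty.
$$

As $k(0+)=0$, we get $\|J_t-J_r\|_2\le|t-r|\,\|k'\|_{L^2}$. Hence $J$ is absolutely continuous.

Conversely, suppose that $J$ has finite variation on $[a,T]$. By Fernique's theorem, an almost surely finite measurable seminorm of a centered Gaussian process is integrable. So the variation has finite mean. For $a\le t\le T-u$,

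$$
E^Q|J_{t+u}-J_t|\ge\sqrt{\frac2\pi}\Big(\int_0^a(k(\theta+u)-k(\theta))^2d\theta\Big)^{1/2}.
$$

Sum over a uniform partition of $[a,T]$ with mesh $u$, and let $u\downarrow0$. Fatou's lemma gives $k'\in L^2(0,a)$. Hardy's inequality then gives $\int_0^ak(\theta)^2\theta^{-2}d\theta<\infty$. By monotonicity and (1.2), $|k(\theta)|\ge c|\phi(\sqrt\theta)|$ for some $c>0$. The substitution $\theta=x^2$ gives (1.5). ∎

## 5. Credit spreads at short maturities

Assume (A3) and fix $t\in(0,T)$. Let $d(\theta)=1-e^{-\theta\operatorname{sp}_t(\theta)}$, which is the left side of (2.10). Put

$$
\mathcal M(u)=\int_0^{t-u}(\partial_\theta k)(s,t-s)\,dU_s,\qquad0<u\le t.
$$

**Proposition 5.1.** *Almost surely, as $\theta\downarrow0$,*

$$
\frac{d(\theta)-\lambda_t\theta}{\theta^2}=\frac{\lambda_t}2\,\mathcal M(\theta)+O\big((\log(1/\theta))^{1/4}\big).
$$

*Proof.* Let $0<u<\min(t,T-t)$. By (3.5),

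$$
E^Q[\Lambda_{t+u}|\mathcal G_t]=\Lambda_t+\Lambda_t\int_0^t\big(k(s,t+u-s)-k(s,t-s)\big)dU_s+\mathcal O(u).
$$

We use (3.1) with $\delta=1$. For $s>t-u$, the integrand is bounded by $C\sqrt u$. For $s\le t-u$, it differs from $u\,(\partial_\theta k)(s,t-s)$ by at most $Cu^2(t-s)^{-3/2}$. By (2.1), the integral is $u\mathcal M(u)+\mathcal O(u)$. Equation (2.10) becomes

$$
d(\theta)=\lambda_t\theta+\lambda_t\int_0^\theta u\mathcal M(u)\,du+\int_0^\theta e(u)\,du,\qquad e(u)=\mathcal O(u).
$$

Put $\theta_j=2^{-j}$ for large $j$. Let $E_j$ be the supremum of

$$
\big|\theta^{-2}(d(\theta)-\lambda_t\theta)-\tfrac12\lambda_t\mathcal M(\theta)\big|
$$

over $\theta\in[\theta_{j+1},\theta_j]$. Then

$$
E_j\le\frac4{\theta_j^2}\int_0^{\theta_j}\big(|e(u)|+\lambda_tu\,|\mathcal M(u)-\mathcal M(\theta_j)|\big)du+\frac{\lambda_t}2\sup_{\theta_{j+1}\le\theta\le\theta_j}|\mathcal M(\theta)-\mathcal M(\theta_j)|.
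$$

The Burkholder–Davis–Gundy inequality gives

$$
\sup_{u\le\theta\le\theta_j}|\mathcal M(\theta)-\mathcal M(\theta_j)|=\mathcal O\Big(\sqrt{\log(\theta_j/u)}\Big).
$$

Hence $E_j=\mathcal O(1)$ uniformly in $j$. Taking $p=8$, we get $Q[E_j>j^{1/4}]\le Cj^{-2}$. The Borel–Cantelli lemma proves the assertion. ∎

*Proof of Theorem 1.4.* The process $v\mapsto\mathcal M(e^{-v})$, $v\ge\log(1/t)$, is a continuous $Q$-martingale. By (4.1) and the continuity of $\kappa_s$, its bracket satisfies

$$
\int_{e^{-v}}^t(\partial_\theta k)(t-r,r)^2\,dr=\Big(\frac2\pi\kappa_t^2+o(1)\Big)v\qquad\text{a.s. as }v\to\infty.
$$

By the Dambis–Dubins–Schwarz theorem, this martingale is a Brownian motion evaluated at its bracket, possibly on an enlarged space [13, Ch. V]. The law of the iterated logarithm for Brownian motion gives

$$
\limsup_{v\to\infty}\frac{\pm\mathcal M(e^{-v})}{\sqrt{v\log\log v}}=\frac{2|\kappa_t|}{\sqrt\pi}\quad\text{a.s.}\tag{5.1}
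$$

This includes the event $\{\kappa_t=0\}$, on which the bracket is $o(v)$.

Proposition 5.1 and (5.1) imply that $d(\theta)/\theta\to\lambda_t$. Therefore

$$
\operatorname{sp}_t(\theta)=-\theta^{-1}\log(1-d(\theta))=d(\theta)/\theta+O(\theta),
$$

and

$$
\frac{\operatorname{sp}_t(\theta)-\lambda_t}\theta=\frac{\lambda_t}2\,\mathcal M(\theta)+O\big((\log(1/\theta))^{1/4}\big)\quad\text{a.s.}
$$

The theorem follows from (5.1) with $v=\log(1/\theta)$. ∎
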